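# An Exact Generalization Law for Stable Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable compression scheme keeps a few training examples and discards the rest. We prove that the discarded examples are as good as an independent test sample, with no loss in any parameter, whenever the scheme is *ranked*. This acyclicity condition holds for SVM, the cycling Perceptron, version spaces, the closure algorithm, and convex and nonconvex scenario programs. As a consequence, we determine exactly which size-dependent generalization bounds are valid for such schemes: they are the upper confidence bands for uniform order statistics. We also determine, in the small-error limit and up to a factor $1+O(1/d)$, the worst-case minimax failure probability of intersection-closed classes of VC dimension $d$. For stable schemes that are not ranked, the law can fail by a factor polynomial in the compression size.

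## 1 Introduction

Bousquet, Hanneke, Moran and Zhivotovskiy (2020) showed that a sample compression scheme generalizes without the classical logarithmic factor if it is *stable*. This means that deleting examples outside the compression set leaves the output unchanged. Hanneke and Kontorovich (2021) allowed the compression size $k$ to depend on the data. They proved

$$R=O\!\left(\frac{k+\log(1/\delta)}{n}\right)\qquad\text{and}\qquad |R-\hat R|=O\!\left(\sqrt{\frac{k+\log(1/\delta)}{n}}\right)$$

in the consistent and agnostic cases respectively, and applied these bounds to several algorithms.

The intuition behind such bounds is that the discarded examples did not shape the output, so they should serve as a test sample. They are not independent of the output, however, since they were discarded because of their values. The general bounds in the literature all pay for this dependence. This paper determines what the payment has to be.

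Our first contribution is that nothing has to be paid when the scheme is ranked. Roughly, this means that changing the discarded examples can only move the output upward in some fixed order. Let $k$ count the examples that are kept or misclassified. Then the sample can be coupled with $n$ independent uniform variables so that, almost surely,

$$R\le U_{(k+1)},$$

where $U_{(k+1)}$ is the $(k+1)$-th smallest of them. No convexity, general position or bound on $k$ is assumed. The inequality is a special case of a theorem about the whole vector of losses, which we prove by counting dimensions in a space of polynomials.

Our second contribution is to show that this law is sharp in three senses.

- Every valid bound depending only on $k$ follows from it.
- On a suitable class of VC dimension $d$, no learner of any kind improves its limiting failure probability by more than a factor $1+O(1/d)$.
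- It is false under stability alone.

Two limitations should be stated. First, the leading term $k/n$ was already known from scenario optimization (Campi and Garatti, 2023); what is new is the exact law. Second, we do not decide whether every class of VC dimension $d$ has a learner obeying this law with $k=d$.

## 2 Main Results

### 2.1 Notation

Let $P$ be a distribution on a measurable space $\mathcal Z$, and let $S=(Z_1,\dots,Z_n)\sim P^n$. For a real-valued loss $\ell$, write $R(h)=\mathbb E\,\ell(h,Z)$ and $\hat R_S(h)=\frac1n\sum_i\ell(h,Z_i)$. In classification, $\mathcal Z=\mathcal X\times\mathcal Y$ and $\ell$ is the 0–1 loss.

The variables $U_1,\dots,U_n$ are always independent and uniform on $[0,1]$. Their order statistics are $U_{(1)}\le\dots\le U_{(n)}$, and $U_{(n+1)}=1$. We put $[n]=\{1,\dots,n\}$ and

$$B(n,k,\varepsilon)=\Pr(\mathrm{Bin}(n,\varepsilon)\le k).$$

A set of vectors is *increasing* if it is closed under increasing coordinates.

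### 2.2 The Training Sample as a Test Sample

A *scheme* assigns to each $s\in\mathcal Z^n$ a hypothesis $h_s$ and a set $\kappa(s)\subseteq[n]$ of kept positions. We assume that $s\mapsto\kappa(s)$ and $(s,z)\mapsto\ell(h_s,z)$ are measurable.

**Definition 1.** Write $s\to s'$ if $s'_i=s_i$ for all $i\in\kappa(s)$. The scheme is *ranked* if there is a map $\Phi$ from $\mathcal Z^n$ to a partially ordered set such that $s\to s'$ implies one of the following:

- $\Phi(s')>\Phi(s)$, or
- $\Phi(s')=\Phi(s)$ and $h_{s'}=h_s$.

The typical rank is the optimal value of a training objective. The kept examples already force that value, so the other examples can only raise it. The rank is used only in the analysis and need not be measurable.

If a scheme is defined only on a measurable set of samples, such as the separable ones, we extend it to the others by keeping every position and assigning a new top rank.

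**Theorem 2.** *Fix a ranked scheme and a real-valued loss. Set $V_i=0$ for $i\in\kappa(S)$, and otherwise*

$$V_i=P\big(z:\ell(h_S,z)>\ell(h_S,Z_i)\big).$$

*There is a coupling of $S$ with $(U_1,\dots,U_n)$ in which $V_i\le U_i$ for all $i$, almost surely.*

For a fixed hypothesis whose loss has a continuous distribution, the $V_i$ are exactly independent and uniform. So once the kept examples are scored as badly as possible, a ranked scheme's training losses are no more optimistic, in this quantile sense, than test losses.

### 2.3 A Characterization of All Data-dependent Bounds

Exact laws of this type were known under additional structure. They hold for sequentially constructed tolerance regions (Wilks, 1941; Tukey, 1947). For convex programs in $\mathbb R^k$, Campi and Garatti (2008) proved the tight bound $B(n,k-1,\varepsilon)$, removing degeneracy by a perturbation that uses convexity. For abstract optimization problems, removing degeneracy can increase the dimension by a constant factor (Matoušek and Škovroň, 2007).

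The closest general result is that of Campi and Garatti (2023). They assume only a stability property and count training errors as part of the compression set, as we do. Their bounds have the correct leading term but do not give the binomial tail.

**Our contribution.** For the 0–1 loss, let $k(S)$ be the number of positions that are kept or misclassified by $h_S$.

**Theorem 3.** *In the coupling of Theorem 2,*

$$R(h_S)\le U_{(k(S)+1)}. \tag{1}$$

*Moreover, for any $0\le\varepsilon_0\le\dots\le\varepsilon_n=1$,*

$$\sup\ \Pr\big(R(h_S)>\varepsilon_{k(S)}\big)=\Pr\big(U_{(k+1)}>\varepsilon_k\text{ for some }0\le k<n\big), \tag{2}$$

*where the supremum is over all ranked schemes and distributions. The supremum is unchanged if the scheme must also be stable and consistent.*

Choosing a data-dependent compression bound is therefore the same problem as choosing a one-sided confidence band for a distribution function on the line. Since $\Pr(U_{(k+1)}\ge\varepsilon)=B(n,k,\varepsilon)$, we obtain the following.

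**Corollary 4.** *Every ranked scheme satisfies, for all $k$ and $\varepsilon$,*

$$\Pr\big(R(h_S)\ge\varepsilon\text{ and }k(S)\le k\big)\le B(n,k,\varepsilon).$$

The right side is the probability that a fixed classifier of risk $\varepsilon$ makes at most $k$ errors on $n$ fresh examples.

### 2.4 The Agnostic Case

In the next bound, the compression size enters as $|\kappa(S)|/n$, and the deviation term is Hoeffding's for a single fixed hypothesis. Nothing is charged for the dependence of the size on the data.

**Theorem 5.** *For a ranked scheme, a loss in $[0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\big|R(h_S)-\hat R_S(h_S)\big|\le\frac{|\kappa(S)|}{n}+\sqrt{\frac{\ln(2/\delta)}{2n}}.$$

### 2.5 SVM, Perceptron and Version Spaces

**Theorem 6.** *Each of the following holds in a suitable coupling.*

*(a) Consider hard-margin SVM with an offset, on separable samples containing both labels, or soft-margin SVM without an offset. In any Hilbert space, $R(h_S)\le U_{(k+1)}$, where $k$ is the support size of an optimal dual solution.*

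*(b) Cycle a conservative online learner through $S$ until it completes a pass without an update. If it stops, then $R(h_S)\le U_{(k+1)}$, where $k$ is the number of positions that caused an update. For the homogeneous Perceptron on data of radius $r$ and margin $\gamma$, we have $k\le r^2/\gamma^2$.*

*(c) Let $\hat t_n$ be the size of a smallest subsample inducing the same version space as $S$. The region of disagreement of that version space has probability at most $U_{(\hat t_n+1)}$.*

Part (a) is not a margin bound, because the number of support vectors can exceed $r^2/\gamma^2$. For a margin bound for homogeneous SVM, see Hanneke and Kontorovich (2026).

### 2.6 The Minimax Failure Probability of Intersection-Closed Classes

For intersection-closed classes, the closure algorithm has optimal sample complexity up to a constant factor (Auer and Ortner, 2007; Darnstädt, 2015). Such a result leaves an exponential gap in the failure probability. For a binary class $\mathcal H$, define

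$$F_n(\mathcal H,\varepsilon)=\inf_{\text{learners}}\ \sup_{P\text{ realizable}}\Pr(R>\varepsilon),$$

allowing randomized and improper learners.

Let $\pi_d$ be the Turán density of the complete $d$-uniform hypergraph on $d+1$ vertices. It is the limit, as $m\to\infty$, of the largest density of a family of $d$-subsets of $[m]$ that does not contain all the $d$-subsets of any $(d+1)$-set. We have $\pi_d>0$ for $d\ge2$, and $\pi_2=1/2$ by Mantel's theorem. Pikhurko (2025) proved that $\pi_d\ge1-C/d$ for an absolute constant $C$.

**Theorem 7.** *Every intersection-closed class of VC dimension $d$ satisfies $F_n(\mathcal H,\varepsilon)\le B(n,d,\varepsilon)$. For each $d\ge2$ there is such a class $\mathcal H_d$ for which, for every $t>0$ and $N\sim\mathrm{Poisson}(t)$,*

$$\liminf_{n\to\infty}F_n(\mathcal H_d,t/n)\ \ge\ \Pr(N\le d-1)+\pi_d\Pr(N=d).$$

The upper bound tends to $\Pr(N\le d)$. The two bounds therefore agree within a factor $\pi_d$, uniformly over all confidence levels.

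The theorem also shows that the formula $B(n,d-1,\varepsilon)$ from convex programming cannot be attained for all VC classes, by any learner. The ratio of the lower bound to $\Pr(N\le d-1)$ is unbounded as $t\to\infty$.

### 2.7 Stability Alone Is Not Enough

**Theorem 8.** *Let $k\ge1$ and $\varepsilon\in(0,1)$. Every stable compression scheme satisfies*

$$\Pr\big(R(h_S)\ge\varepsilon\text{ and }k(S)\le k\big)\le 7\sqrt k\;B(n,k,\varepsilon).$$

*For infinitely many $k$, there are a stable scheme, a distribution and values $n,\varepsilon$ for which this probability is at least $k^{1/12}B(n,k,\varepsilon)$.*

The upper bound is a form of the standard subsampling argument. The lower bound shows that no argument using only stability can prove Corollary 4, even up to a constant factor.

## 3 Theorems for Ranked Compression Schemes

### 3.1 An Inequality for Acyclic Replacements

A *replacement system* on $\mathcal Z^n$ assigns to each $s$ and $i$ a set $E_i(s)\subseteq\mathcal Z\setminus\{s_i\}$. Write $s\Rightarrow s'$ if $s'\ne s$ and $s'_i\in\{s_i\}\cup E_i(s)$ for every $i$. The system is *acyclic* if $\Rightarrow$ has no directed cycle.

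The following lemma is a variant of the linear-algebraic bounds for skew set pairs and weak saturation (Alon, 1985; Balogh, Bollobás, Morris and Riordan, 2012; Moshkovitz and Shapira, 2015). Its use here parallels the proof of the optimal fractional Helly theorem by Alon and Kalai (1985).

**Lemma 9.** *Consider an acyclic replacement system on $[N]^n$ and an increasing set $A\subseteq\{0,\dots,N-1\}^n$. At most $|A|$ points $s$ satisfy $(|E_1(s)|,\dots,|E_n(s)|)\in A$.*

**Proof.** Associate with each $s$ the real polynomial

$$q_s(x)=\prod_{i=1}^n\ \prod_{a\in[N]\setminus(E_i(s)\cup\{s_i\})}(x_i-a).$$

Then $q_s(s)\ne0$. For $s'\in[N]^n$ other than $s$, we have $q_s(s')\ne0$ only if $s\Rightarrow s'$. List $[N]^n$ in an order extending $\Rightarrow$. In this order the matrix $(q_s(s'))$ is triangular with nonzero diagonal, so the polynomials are linearly independent.

The degree of $q_s$ in $x_i$ is $N-1-|E_i(s)|$. Suppose that $(|E_i(s)|)_i\in A$. Since $A$ is increasing, every monomial $\prod_i x_i^{m_i}$ of $q_s$ satisfies $(N-1-m_i)_i\in A$. There are exactly $|A|$ such monomials, so there are at most $|A|$ such points $s$. ∎

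**Theorem 10.** *Consider an acyclic replacement system on $\mathcal Z^n$ for which each set $\{(s,z):z\in E_i(s)\}$ is measurable. Let $V_i=P(E_i(S))$. Then $\Pr(V\in A)\le\mathrm{vol}(A)$ for every increasing Borel set $A\subseteq[0,1]^n$.*

**Proof.** Draw independent $W_{i,b}\sim P$ for $i\in[n]$ and $b\ge1$. Fix $N$. For $a\in[N]^n$, define

$$s(a)=(W_{1,a_1},\dots,W_{n,a_n}),\qquad \hat E_i(a)=\{b\in[N]:W_{i,b}\in E_i(s(a))\}.$$

Because $s_i\notin E_i(s)$, this is a replacement system on $[N]^n$, and $a\Rightarrow a'$ implies $s(a)\Rightarrow s(a')$. Hence it is acyclic.

Let $A_N=\{m\in\{0,\dots,N-1\}^n:m/N\in A\}$. The cubes $m/N+[0,1/N)^n$ with $m\in A_N$ are disjoint and lie in $A$, so $|A_N|\le N^n\mathrm{vol}(A)$. By Lemma 9, for every realization of $W$, at most $N^n\mathrm{vol}(A)$ points $a$ satisfy $(|\hat E_i(a)|/N)_i\in A$.

This event has the same probability for every $a$. Writing $V^{(N)}$ for the vector $(|\hat E_i(a)|/N)_i$ at $a=(1,\dots,1)$, we get

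$$\Pr(V^{(N)}\in A)\le\mathrm{vol}(A).$$

Take $S=s(1,\dots,1)$. By the strong law of large numbers, applied conditionally on $S$, we have $V^{(N)}\to V$ almost surely. Fatou's lemma now proves the claim when $A$ is relatively open.

For general $A$, let $K\subseteq A$ be compact, and for $\eta>0$ put

$$K_\eta=\{v\in[0,1]^n:\text{some }c\in K\text{ has }v_i>c_i-\eta\text{ for all }i\}.$$

These sets are increasing, relatively open and contain $K$. By compactness, as $\eta\downarrow0$ they decrease to the upward closure of $K$, which lies in $A$. Thus $\Pr(V\in K)\le\mathrm{vol}(A)$, and inner regularity completes the proof. ∎

**Proof of Theorem 2.** Put $E_i(s)=\emptyset$ for $i\in\kappa(s)$, and otherwise

$$E_i(s)=\{z:\ell(h_s,z)>\ell(h_s,s_i)\}.$$

If $s\Rightarrow s'$, then $s\to s'$. Along a directed cycle of $\Rightarrow$, the rank would therefore be constant, and so would the hypothesis. But each step strictly increases that hypothesis's total loss on the sample, which is impossible on a cycle.

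So Theorem 10 applies. By Strassen (1965), if one Borel law on $[0,1]^n$ gives every increasing Borel set at most as much mass as another, the two can be coupled with the first coordinatewise below the second. Apply this to the law of $V$ and the uniform law, and draw $U$ from its conditional law given $V=V(S)$. ∎

### 3.2 Results for the 0–1 Loss

**Proof of Theorem 3.** Each of the $n-k(S)$ positions that is neither kept nor misclassified has $V_i=R(h_S)$. Hence at least $n-k(S)$ of the $U_i$ are at least $R(h_S)$. This gives (1), and the upper bound in (2) follows.

For the lower bound, let $X$ be uniform on $[0,1]$ and let every label be $-1$. Fix $\eta>0$. Put $a_k=\min(1,\varepsilon_k+\eta)$ for $k\le n$, and $a_k=1$ for $k>n$.

Given a sample with all labels $-1$, let $k$ be the least integer such that at most $k$ of its instances lie in $[0,a_k]$. By minimality and the monotonicity of $(a_k)$, exactly $k$ do. Keep those examples. Predict $+1$ on $[0,a_k]$ except at the kept instances, and predict $-1$ elsewhere.

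This scheme is consistent. The kept examples alone rule out every smaller value of $k$, so it is stable. For the same reason, replacing discarded examples cannot decrease $k$. If $k$ stays the same, so do the instances in $[0,a_k]$, and hence the hypothesis. The scheme is therefore ranked by $k$.

Suppose that $X_{(j+1)}>\varepsilon_j+\eta$ for some $j<n$. Then $k(S)\le j$ and $\varepsilon_{k(S)}<1$, so $R(h_S)=a_{k(S)}>\varepsilon_{k(S)}$. Letting $\eta\downarrow0$ proves (2). ∎

### 3.3 Results for Bounded Losses

**Proof of Theorem 5.** Let $\Delta=\max_{0\le k\le n}(U_{(k+1)}-k/n)$, the one-sided Kolmogorov–Smirnov statistic. Massart (1990) proved that $\Pr(\Delta>\lambda)\le e^{-2n\lambda^2}$ whenever the right side is at most $1/2$.

For $\tau\in[0,1]$, let $k_\tau$ count the positions that are kept or have loss greater than $\tau$. Every other position has $V_i\ge P(\ell(h_S,\cdot)>\tau)$. In the coupling of Theorem 2 we therefore have, for all $\tau$ at once,

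$$P(\ell(h_S,\cdot)>\tau)\le U_{(k_\tau+1)}\le k_\tau/n+\Delta.$$

Integrating over $\tau$ gives $R(h_S)\le\hat R_S(h_S)+|\kappa(S)|/n+\Delta$.

Definition 1 does not involve the loss, so the same argument applies to $1-\ell$. Use Massart's inequality with failure probability $\delta/2$ in each direction. ∎

## 4 Details of the Applications

### 4.1 Optimization, Online Learning and Version Spaces

Let $\Theta$ be any set, with a total order for breaking ties. Fix $\Omega:\Theta\to\mathbb R$ and $c:\Theta\times\mathcal Z\to[0,\infty]$. For $I\subseteq[n]$, write

$$J_{s,I}(\theta)=\Omega(\theta)+\sum_{i\in I}c(\theta,s_i).$$

Taking $c\in\{0,\infty\}$ gives a scenario program with arbitrary constraints.

**Proposition 11.** *Suppose the output $\theta_s$ is the first minimizer of $J_{s,\kappa(s)}$, the minimum is finite, and $c(\theta_s,s_i)=0$ for $i\notin\kappa(s)$. Then the scheme is ranked.*

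**Proof.** Let $\Phi(s)=(J_{s,[n]}(\theta_s),\theta_s)$, ordered lexicographically. If $s\to s'$, then

$$J_{s',[n]}(\theta_{s'})\ge J_{s,\kappa(s)}(\theta_{s'})\ge J_{s,\kappa(s)}(\theta_s)=J_{s,[n]}(\theta_s).$$

If equality holds throughout, then $\theta_{s'}$ minimizes $J_{s,\kappa(s)}$. It is then equal to $\theta_s$ or comes after it. ∎

**Proof of Theorem 6.** In each case we exhibit a rank and apply (1).

(a) Keep the positions with nonzero dual variables. By the KKT conditions, the SVM solution also solves the problem on those positions, and every other example has functional margin at least one. In particular, all training errors are kept. The weight vector of the smaller problem is unique by strict convexity. In the hard-margin case the offset is also unique, since the kept examples include tight constraints of both labels. Proposition 11 applies.

(b) Keep the positions that caused an update. Let $\Phi(s)$ be the binary sequence recording which steps are updates, ordered lexicographically.

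Suppose $s\to s'$. As long as the two sequences agree, the runs have made the same updates and are in the same state. Their first difference therefore cannot occur at a kept position. At any other position $\Phi(s)$ has a zero, so a first difference gives $\Phi(s')>\Phi(s)$. If there is no difference, the outputs coincide. The final hypothesis has no training errors. The bound $r^2/\gamma^2$ on the number of Perceptron updates is due to Novikoff (1962).

(c) Take the output to be the version space, with loss one on its region of disagreement and zero elsewhere. Every training example has loss zero. Keep a smallest subsample inducing the version space. If $s\to s'$, the version space of $s'$ is contained in that of $s$, so reverse inclusion is a rank. ∎

### 4.2 Proof of the Bounds for Intersection-Closed Classes

**Upper bound in Theorem 7.** The closure algorithm outputs the smallest concept containing the positive examples. Keep a minimal set $K$ of positive examples with the same closure. No $x\in K$ lies in the closure of $K\setminus\{x\}$, so the closures of the subsets of $K$ shatter $K$. Thus $|K|\le d$ (Helmbold, Sloan and Warmuth, 1990).

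The algorithm is consistent, and it is ranked by inclusion of its outputs. Corollary 4 gives the bound.

**Lower bound in Theorem 7.** The construction combines the Turán-type set systems of Frankl and Pach (1984) with replicated secret sharing (Ito, Saito and Nishizeki, 1987).

*The class.* Fix $m\ge d+2$ and $q\ge2$. Let $\mathcal N$ be a largest family of $d$-subsets of $[m]$ that does not contain all the $d$-subsets of any $(d+1)$-set. Let $\mathcal K$ consist of $\mathcal N$ and all subsets of $[m]$ of size less than $d$.

A *secret* is a vector $\sigma\in[q]^{\mathcal K}$. Its *share* at index $i\in[m]$ is

$$x_i(\sigma)=\big(i,\ (\sigma_K)_{K\in\mathcal K,\ i\notin K}\big).$$

Let $\mathcal X_{m,q}$ be the set of all shares, and put $c_\sigma=\{x_1(\sigma),\dots,x_m(\sigma)\}$. The class $\mathcal H_d$ consists of all intersections of nonempty families of the sets $c_\sigma$, over all $m$ and $q$. Its domain is the disjoint union of the $\mathcal X_{m,q}$, together with a point $*$ lying in no concept.

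*Its VC dimension is $d$.* A shattered $(d+1)$-set would lie in some $c_\sigma$, so its indices would be distinct. Some $d$ of these indices form a set outside $\mathcal N$, and no member of $\mathcal K$ contains that set. The corresponding $d$ shares therefore reveal every coordinate of $\sigma$. Any concept containing them contains all of $c_\sigma$, which contradicts shattering.

Conversely, for $A\in\mathcal K$, changing only $\sigma_A$ preserves exactly the shares with index in $A$. Hence the shares indexed by any member of $\mathcal N$ are shattered.

*The distribution.* Put $\lambda=t/(m-d-1)$. For large $n$, give each point of $\mathcal X_{m,q}$ mass $\lambda/n$, and give the remaining mass to $*$. Choose the target $c_\sigma$ with $\sigma$ uniform. A classifier of risk at most $t/n$ errs on at most $m-d-1$ points of $\mathcal X_{m,q}$.

*The posterior.* Let $A$ be the set of indices of the observed positive examples, and suppose $A\in\mathcal K$. Reveal to the learner every coordinate of $\sigma$ except $\sigma_A$. The marginal distribution does not depend on $\sigma$, so $\sigma_A$ is now uniform over the values consistent with the sample. Call their number $M$.

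Two different values give concepts that differ on $2(m-|A|)>2(m-d-1)$ points. A classifier can therefore have risk at most $t/n$ for at most one of them. It follows that

$$F_n(\mathcal H_d,t/n)\ge\Pr(A\in\mathcal K)-\mathbb E\big[\mathbf 1\{A\in\mathcal K\}/M\big]. \tag{3}$$

*The limit.* As $n\to\infty$, the points of the finite set $\mathcal X_{m,q}$ are observed independently in the limit, each with probability $p=1-e^{-\lambda}$.

A wrong value of $\sigma_A$ is consistent exactly when none of its $m-|A|$ shares outside $A$ is observed. These sets of shares are disjoint from each other and from $c_\sigma$. So in the limit, given $\sigma$ and $A$,

$$M\sim1+\mathrm{Bin}(q-1,\beta),\qquad \beta=e^{-\lambda(m-|A|)}.$$

Therefore $\mathbb E[1/M\mid\sigma,A]\le1/(q\beta)\le e^{\lambda m}/q$. The limit of the right side of (3) is at least

$$\Pr(\mathrm{Bin}(m,p)\le d-1)+\frac{|\mathcal N|}{\binom md}\Pr(\mathrm{Bin}(m,p)=d)-\frac{e^{\lambda m}}{q}.$$

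Let $q\to\infty$ and then $m\to\infty$. Since $mp\to t$ and $|\mathcal N|/\binom md\to\pi_d$, the theorem follows. ∎

### 4.3 Proof of the Bounds for Unranked Stable Schemes

**Upper bound in Theorem 8.** Let $m=\lfloor k/\varepsilon\rfloor$. The distribution $\mathrm{Bin}(m,\varepsilon)$ has mode $k$ and variance at most $k$. By Chebyshev's inequality, it puts mass at least $3/4$ on at most $5\sqrt k$ integers. Hence

$$\Pr(\mathrm{Bin}(m,\varepsilon)=k)\ge\frac1{7\sqrt k}.$$

If $m\ge n$, then $B(n,k,\varepsilon)\ge1/(7\sqrt k)$ and the claim is trivial.

Otherwise, let $J$ be an independent uniform $m$-subset of $[n]$, and let $p$ be the probability to be bounded. When $k(S)\le k$, the set $J$ contains all kept and misclassified positions with probability at least $\binom mk/\binom nk$. By stability, the output on $S_J$ is then $h_S$, and it makes no errors outside $J$.

On the other hand, the examples outside $J$ are independent of $S_J$. The probability that the output on $S_J$ has risk at least $\varepsilon$ and makes no errors outside $J$ is thus at most $(1-\varepsilon)^{n-m}$. Therefore

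$$p\le\frac{\binom nk}{\binom mk}(1-\varepsilon)^{n-m}=\frac{\Pr(\mathrm{Bin}(n,\varepsilon)=k)}{\Pr(\mathrm{Bin}(m,\varepsilon)=k)}\le7\sqrt k\,B(n,k,\varepsilon).$$

**Lower bound in Theorem 8.** Stable schemes are closely related to the weakly cross-intersecting set pairs of Tuza (1987). For those, Király, Nagy, Pálvölgyi and Visontai (2012) gained a factor approaching two over the binomial count. We use a cyclic construction that gains a constant factor at each of logarithmically many scales.

*Patterns.* Take finitely many disjoint copies of $[0,\infty)$, called tracks. A $(k,t)$-*pattern* consists of initial segments of some tracks, of total length $t$, together with $k$ marked points in those segments. A finite set *matches* the pattern if it meets the segments in exactly the marked points.

A family of patterns is *unambiguous* if no set matches two of them. Its *volume* is the Lebesgue measure of its unordered sets of marked points. Call $c$ *attainable for $k$* if, on some fixed number of tracks, there is a Borel unambiguous family of $(k,t)$-patterns of volume $c\,t^k/k!$. By scaling, this does not depend on $t$. The value $c=1$ is attainable by marking any $k$ points in the segment $[0,t]$ of a single track.

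*The recursive step.* Suppose $c$ is attainable for $l$. Put $j=10l$, $k=2j+l=21l$ and $\tau=tj/(k+1)$. Add three new tracks, indexed by $\mathbb Z_3$. A new pattern is specified by:

- an index $a\in\mathbb Z_3$;
- $j$ points on track $a$, the last at $x>\tau$, with the segment $[0,x]$;
- $j$ points on track $a+1$, the last at $y\le\tau$, with the segment $[0,y]$, where $x+y<t$;
- an $(l,t-x-y)$-pattern from the old family, on the old tracks.

Any two distinct elements of $\mathbb Z_3$ are consecutive. Patterns with different indices therefore put the $j$-th point of some track on opposite sides of $\tau$, and no set matches both. For a fixed index, a matching set determines the marked points on the two new tracks, and then determines the old pattern. So the new family is unambiguous.

Its volume is

$$3c\iint_{x>\tau\ge y\ge0,\ x+y<t}\frac{x^{j-1}}{(j-1)!}\,\frac{y^{j-1}}{(j-1)!}\,\frac{(t-x-y)^l}{l!}\,dx\,dy
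=3c\,\frac{t^k}{k!}\,\Pr\Big(D_1>\frac j{k+1}\ge D_2\Big),$$

where $(D_1,D_2,D_3)\sim\mathrm{Dirichlet}(j,j,l+1)$.

Write $D_i=G_i/G$, where $G_1,G_2,G_3$ are independent Gamma variables with these shapes and $G$ is their sum. For $i=1,2$, the variables $G_i-\frac{j}{k+1}G$ have mean zero, and their correlation is $-j/(k+1-j)\to-10/11$. By the central limit theorem and the Gaussian orthant formula, as $l\to\infty$,

$$3\Pr\Big(D_1>\frac j{k+1}\ge D_2\Big)\longrightarrow3\Big(\frac14+\frac{\arcsin(10/11)}{2\pi}\Big)>1.29>21^{1/12}.$$

Iterate from a sufficiently large $l_0$. Along $k=21^rl_0$, this gives attainable values $c_k$ with $c_k/k^{1/12}\to\infty$.

*The scheme.* Fix such a $k$ with $c_k\ge2k^{1/12}$, and take $t=\varepsilon$. For small $\varepsilon$, the initial segments $[0,\varepsilon]$ of all tracks fit disjointly inside $[0,1]$. Let $X$ be uniform on $[0,1]$, with label $-1$.

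If a sample has all labels $-1$ and its instances match a pattern, keep one copy of each marked point. Predict $+1$ on the segments except at the marked points, and $-1$ elsewhere. For any other sample, keep everything and memorize it.

The marked points match their own pattern, so they determine the hypothesis. Deleting other examples preserves the match, so the scheme is stable.

On a matching sample, $k(S)=k$ and $R(h_S)=\varepsilon$. By unambiguity, the probability of a match is

$$\frac{n!}{(n-k)!}\cdot c_k\frac{\varepsilon^k}{k!}\cdot(1-\varepsilon)^{n-k}=c_k\Pr(\mathrm{Bin}(n,\varepsilon)=k).$$

For fixed $k$ and $\varepsilon$, we have $\Pr(\mathrm{Bin}(n,\varepsilon)=k)/B(n,k,\varepsilon)\to1$ as $n\to\infty$. Taking $n$ large completes the proof. ∎
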